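# An alternating method for variational inequalities with two pseudomonotone operators, and an exponential lower bound for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities whose cost operator is a sum of pseudomonotone operators. Such a sum need not be quasimonotone, and its dual problem may have no solution. For two uniformly continuous summands on a bounded closed convex set with nonempty interior in a Hilbert space, we give a deterministic method that finds a point with gap at most $\varepsilon$. Its number of operator evaluations does not depend on the dimension, and is polynomial in $1/\varepsilon$ for Hölder continuous summands. The degree of the polynomial is very large. We then show that three Lipschitz pseudomonotone summands can require $\exp(\varepsilon^{-\Omega(1)})$ evaluations, even for randomized methods and in dimension polynomial in $1/\varepsilon$.

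*Mathematics Subject Classification (2020):* 47J20, 49J40, 65K15, 90C60.

*Key words:* Pseudomonotone variational inequalities, operator splitting, non-Lipschitz operators, oracle complexity, Hilbert spaces.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:C\to H$. The variational inequality problem (VIP) asks for $x\in C$ with

$$\langle Fx,y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$

We denote its solution set by $S(F,C)$. For bounded $C$ we put $\operatorname{Gap}(x,v)=\sup_{y\in C}\langle v,x-y\rangle$, and call $x\in C$ an *$\varepsilon$-solution* if $\operatorname{Gap}(x,Fx)\le\varepsilon$.

The extragradient methods of Korpelevich [12] and Tseng [19] were designed for monotone operators. Projection methods were later extended to problems with a *dual (Minty) solution*, that is, a point $p\in C$ with $\langle Fy,y-p\rangle\ge0$ for all $y\in C$; see Ye and He [20] and Liu and Yang [13]. Mewomo, Nwokoye and Okeke [14] studied the two-step inertial Tseng method

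$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2}),\\ y_n=P_C(w_n-\lambda_nFw_n),\\ x_{n+1}=y_n-\lambda_n(Fy_n-Fw_n),\end{cases} \tag{2}$$

with an Armijo rule for $\lambda_n$. They proved weak convergence when, among other conditions, $F$ is quasimonotone and uniformly continuous, has no zero in $C$, and has a dual solution. See also [15].

Complexity bounds beyond monotonicity likewise use a dual solution [3, 7, 17], or the weaker inequality $\langle Fy,y-p\rangle\ge-\varrho\|Fy\|^2$ with $\varrho<1/L$, where $L$ is the Lipschitz constant [2]. Without any structure, exponentially many evaluations are needed [10].

Tseng's method was, however, introduced for a *sum* of two operators, and generalized monotonicity is not preserved by addition. Even the Tikhonov regularization of a pseudomonotone operator need not be pseudomonotone [18]. The splitting method of [5] therefore places its hypothesis on the whole sum. The next example shows what can happen otherwise.

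**Example 1.1.** Let $C\subset\mathbb R^2$ be the disc of radius $2$ about the origin, and let

$$F_1x=(3-\tanh 2x_1,\,0),\qquad F_2x=(x_2-3,\,-x_1).$$

Each operator satisfies the hypotheses of [14, Theorem 4.4]. The sum $F=F_1+F_2$ has a nonzero tangential component on $\partial C$, and $S(F,C)=\{0\}$. Since $\langle Fx,x\rangle=-x_1\tanh2x_1$, there is no dual solution. Testing near $0$ in the direction $(1,2)$ shows that the weaker inequality requires $\varrho\ge2$, whereas $L\ge2$.

Moreover, $F'(0)$ has the eigenvalue $-1$. For a fixed step $\lambda>0$, the corresponding characteristic polynomial of (2), linearized at $0$, is

$$s^3-(1+\lambda+\lambda^2)\big((1+\theta)s^2-(\theta-\beta)s-\beta\big).$$

It is negative at $s=1$. The solution is thus linearly unstable for all $\theta$ and $\beta$.

In this paper we determine how many pseudomonotone summands can be handled at polynomial cost. Our contributions are the following.

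(i) For two uniformly continuous pseudomonotone summands on a bounded set containing a known ball, we find an $\varepsilon$-solution with a dimension-free number of evaluations. For Hölder continuous summands this number is polynomial in $1/\varepsilon$ (Theorem 4.9). We assume no dual solution for the sum, no monotone summand and no weak continuity.

(ii) For three Lipschitz pseudomonotone summands we prove an exponential lower bound, even if one summand is a fixed strongly monotone linear map (Theorem 5.2).

The closest earlier result that we know is the polynomial algorithm for rank-one bimatrix games [1], which bisects over a one-parameter family of linear programs. Our problem offers no such family of convex problems, and we bisect over the trajectories of an alternating process instead. Subproblems on balls are familiar from convex minimization [4]. Repeated bisection between diverging trajectories is known in dynamics as edge tracking [16].

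## 2. Preliminaries

We write $B(x,r)$ for a closed ball, $[x,y]$ for a segment, and $P_K$ for the metric projection onto $K$.

**Definition 2.1.** An operator $F:C\to H$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. It is *quasimonotone* if $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$.

By contraposition, a pseudomonotone operator satisfies

$$\langle Fx,y-x\rangle>0\ \Longrightarrow\ \langle Fy,y-x\rangle>0. \tag{3}$$

The product of a positive function and a monotone operator is pseudomonotone. A continuous quasimonotone operator on $H$ without zeros in $C$, as in [14], is pseudomonotone on $C$: replace $y$ by $y+tFx$ and let $t\downarrow0$.

**Lemma 2.2** ([6]). *If $F$ is continuous and pseudomonotone on a nonempty bounded closed convex set $K$, then $S(F,K)\ne\emptyset$. Each $p\in S(F,K)$ satisfies $\langle Fy,y-p\rangle\ge0$ for all $y\in K$.*

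**Lemma 2.3** ([21]). *Let $K\subset B(y_1,D)$ be closed and convex with $y_1\in K$. Let $u_1,\dots,u_n$ be unit vectors, and let*

$$y_{i+1}=P_K\big(y_i-Du_i/\sqrt n\big). \tag{4}$$

*Then $\frac1n\sum_{i=1}^n\langle u_i,y_i-y\rangle\le D/\sqrt n$ for all $y\in K$.*

**Lemma 2.4** ([11]). *Given $m\ge2$ vectors of norm at most one and $0<a<1$, there is a linear map into dimension $O(a^{-2}\log m)$ that changes each of their inner products by at most $a$.*

Triangulate $T_K=\{t\in\mathbb R^2_+:t_1+t_2\le K\}$ by the lines on which $t_1$, $t_2$ or $t_1+t_2$ is an integer. A *Sperner colouring* gives each vertex a colour in $\{0,1,2\}$. Colour $i\in\{1,2\}$ is forbidden on the side $t_i=0$, and colour $0$ is forbidden on the third side.

**Lemma 2.5** ([9]). *A randomized algorithm that finds a three-coloured cell of every Sperner colouring of $T_K$ with probability at least $2/3$ needs $\Omega(\sqrt K)$ colour queries in the worst case.*

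## 3. Proposed method

The following conditions are in force in Sections 3 and 4. The unit bounds are a matter of scaling.

**Assumption 3.1.**

(i) $C$ is closed and convex, and $B(0,r_0)\subset C\subset B(0,1)$ for a known $r_0>0$.

(ii) $F_1,F_2:C\to H$ are pseudomonotone and uniformly continuous, and $\|F_ix\|\le1$ on $C$.

(iii) For the given $\varepsilon\in(0,1)$, a number $\Delta\in(0,1]$ is known such that $\|x-y\|\le\Delta$ implies $\|F_ix-F_iy\|\le\varepsilon/100$.

We count evaluations of $F_1$ and $F_2$. Operations involving only $C$ and known vectors are performed exactly and are not counted. Put $h=c_0\varepsilon r_0\Delta$ and

$$\kappa=h^{18},\quad \tau=h^{30},\quad\sigma=h^{62},\quad\delta=h^{100},\quad r=h^{191},\quad \zeta_j=h^6+2j\kappa .$$

All constants in $O(\cdot)$ are absolute. The absolute constant $c_0>0$ is chosen so small that one extra factor of $h$ absorbs each of them.

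The method uses two procedures, in which $F$ is either $F_1$ or $F_2$.

**Procedure 3.2** ($\mathrm{Search}(F,K)$). The input is a nonempty closed convex set $K\subset B(0,8)$. Let $n=\lceil(100/r)^2\rceil$.

To *probe* $y\in K$, run (4) on $B(y,r)$ from $y$ with $D=r$. Take for $u_i$ the normalization of $Fy_i$ if $y_i\in C$, and of $y_i-P_Cy_i$ otherwise. If some $Fy_i=0$, or if the mean $\bar u$ of the $u_i$ has norm less than $r/10$, the search *fails at $y$*. Otherwise put $v(y)=\bar u/\|\bar u\|$.

The search itself runs (4) on $K$ from $P_K0$ with $D=16$ and directions $v(y_i)$. If no probe fails, it *succeeds* and returns the normalized mean $v$ of these directions.

For $\|k-z\|>\rho>0$, the *shadow* of $B(z,\rho)$ seen from $k$ is the closed convex set

$$Q(k,z,\rho)=\{k+t(x-k):x\in B(z,\rho),\ t\ge1\}.$$

**Procedure 3.3** ($\mathrm{Reply}(F,k,z,\rho)$). Run $\mathrm{Search}(F,Q(k,z,\rho)\cap B(0,8))$. On success, return $\hat x=z-\rho v$. On failure at $y$, return the point $w$ of $[k,y]\cap B(z,\rho)$ nearest to $k$.

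A *state* is a quadruple $\xi=(x,k,z,l)\in H^4$ together with a *level* $j\ge0$. The *active* operator is $F_1$ for even $j$ and $F_2$ for odd $j$. The point $x$ and its *anchor* $k$ belong to the active operator, while $z$ and $l$ belong to the other one. Distances between tuples are taken in the maximum norm.

A state is *terminal* if $\|z-x\|\le h$. For a nonterminal state, call $\mathrm{Reply}(F,k,z,\rho)$ with $F$ active and $\rho^2=\|z-x\|^2-\zeta_j$. The *successor*, of level $j+1$, is

$$\xi^+=\begin{cases}(z,l,\hat x,k)&\text{on success},\\ (z,l,x',x'),\ \text{ where } x'=x+h^4(w-x),&\text{on failure}.\end{cases} \tag{5}$$

For $x\in C$, define the closed, possibly empty, interval

$$I(x)=\{\lambda\in[0,1]:\operatorname{Gap}(x,\lambda F_1x+(1-\lambda)F_2x)\le\varepsilon/4\}.$$

To find the *sign* of a state, take successors until a terminal state $(x,k,z,l)$ is reached. If $\frac12\in I(P_Cx)$, the whole algorithm stops with output $P_Cx$. Otherwise the sign is $+$ or $-$ according as $I(P_Cx)$ lies above or below $\frac12$.

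**Algorithm 3.4.**

*Initialization:* Let $k_i$ be the point at which $\mathrm{Search}(F_i,C)$ fails, for $i=1,2$.

*Step 1:* If $\|k_1-k_2\|\le h$, output $P_Ck_1$. Otherwise put $\rho_m=\|k_1-k_2\|-m\sigma$, and let $M$ be the first index with $\rho_M\le3h/4$. For $1\le m\le M$ compute

$$x_m=\mathrm{Reply}(F_1,k_1,k_2,\rho_m),\qquad z_m=\mathrm{Reply}(F_2,k_2,k_1,\rho_m).$$

If a call for $F_i$ fails, replace $k_i$ by the returned point and restart Step 1. Otherwise let $\mathcal P$ be the polygonal path of level $0$ states through

$$(k_1,k_1,z_M,k_2),\dots,(k_1,k_1,z_1,k_2),\ (k_1,k_1,k_2,k_2),\ (x_1,k_1,k_2,k_2),\dots,(x_M,k_1,k_2,k_2).$$

*Step 2:* Bisect along $\mathcal P$ to obtain states $\xi,\bar\xi$ of opposite signs at distance at most $\delta$. If one of them is terminal, output the projection of its first component onto $C$.

*Step 3:* Compute $\xi^+$ and $\bar\xi^+$. If both calls succeed or both fail, let $\mathcal P=[\xi^+,\bar\xi^+]$. Otherwise name the states so that $\xi^+=(z,l,\hat x,k)$ comes from the successful call, and let $\mathcal P$ pass through $\xi^+$, $(z,l,\hat x,\hat x)$ and $\bar\xi^+$. Return to Step 2 at the next level.

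**Remark 3.5.** The two operators take turns solving their own VIP on a ball centred at the other's last point. Pseudomonotonicity will show that, if the squared radius drops by about $h^6$ per turn, each point moves by at most about $h^3$. The process then ends at an approximate solution for some convex combination of $F_1$ and $F_2$, and bisection makes the weights equal. Anchors are needed because evaluations cannot always locate the solution of a subproblem. A failed search instead certifies that the current point can serve as a new anchor.

## 4. Convergence analysis

Through Lemma 4.5, $F$ denotes either summand. Put $W=\{w\in C:\operatorname{Gap}(w,Fw)>\varepsilon/8\}$ and

$$\varphi(x)=\max\Big\{\operatorname{dist}(x,C),\ \sup_{w\in W}\langle Fw,x-w\rangle\Big\}\qquad(x\in H).$$

The function $\varphi$ is convex and $1$-Lipschitz, and it vanishes on $S(F,C)$ by Lemma 2.2. The algorithm never evaluates it.

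**Definition 4.1.**

(a) A pair $(p,b)\in C\times(H\setminus\{0\})$ is a *contact* if $\langle Fp,y-p\rangle>0$ for all $y\in C$ with $\langle b,y-p\rangle>0$.

(b) A triple $(x,b,k)\in H^3$ is an *anchored contact* if either $x=k$, or there is a contact $(p,b)$ with $x\in[k,p]$ and $\langle b,p-x\rangle=0\ge\langle b,k-x\rangle$.

(c) A point $y\in H$ is *$a$-thick* if there is a ball $B(q,a)\subset C$ such that $\langle Fy',y'-q'\rangle>0$ for all $y'\in C\cap B(y,a)$ and $q'\in B(q,a)$. It is *thin* if it is not $r$-thick.

An $a$-thick point is also $a'$-thick for $0<a'\le a$.

**Lemma 4.2.**

*(a) Let $Q$ be closed and convex with nonempty interior, and let $p\in S(F,Q\cap C)\setminus S(F,C)$. There is a unit vector $u$ such that $(p,u)$ is a contact and $\langle u,y-p\rangle\ge0$ for all $y\in Q$.*

*(b) Two anchored contacts $(x,b,k)$ and $(x',b',k')$ satisfy at least one of*

$$\langle b,x'-x\rangle\le\|b\|\|k-k'\|,\qquad \langle b',x-x'\rangle\le\|b'\|\|k-k'\|.$$

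*(c) In (b), let $b=z-x$ and $b'=z'-x'$ have norm at most $4$. If $\|z-z'\|$, $\|k-k'\|$ and $\big|\|b\|^2-\|b'\|^2\big|$ are $O(s)$ with $s\le1$, then $\|x-x'\|=O(\sqrt s)$.*

*Proof.* (a) The set $E=\{y\in C:\langle Fp,y-p\rangle<0\}$ is nonempty, convex and disjoint from $Q$. Its closure is $\{y\in C:\langle Fp,y-p\rangle\le0\}$, which contains $p$. A hyperplane separating $E$ from $Q$ therefore passes through $p$. Its unit normal pointing towards $Q$ has the stated properties.

(b) Suppose that both inequalities fail. Then $\langle b,k'-x\rangle\le\|b\|\|k-k'\|<\langle b,x'-x\rangle$. Hence $x'\ne k'$, and the contact point $p'$ with $x'\in[k',p']$ satisfies $\langle b,p'-x\rangle>0$. Symmetrically, $x\ne k$ and $\langle b',p-x'\rangle>0$. Thus $\langle b,p'-p\rangle>0$ and $\langle b',p-p'\rangle>0$. It follows that $\langle Fp,p'-p\rangle>0$ and $\langle Fp',p-p'\rangle>0$, contrary to (3).

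(c) By symmetry, assume that the first inequality in (b) holds. The claim follows from the identity

$$\|x-x'\|^2=\|z-x'\|^2-\|z-x\|^2+2\langle z-x,x'-x\rangle. \tag{6}$$

∎

**Lemma 4.3.**

*(a) Every $w\in W$ is $h$-thick.*

*(b) If $(p,b)$ is a contact, $p$ is $a$-thick and $\langle b,y-p\rangle\ge\sigma\|b\|$, then $y$ is $(a^2\sigma/20)$-thick.*

*(c) Let $y$ be thin. Then $\varphi(y)\le\sigma$. Also, $\varphi(p)\le\sigma$ for every contact $(p,b)$ with $\langle b,y-p\rangle\ge\sigma\|b\|$.*

*Proof.* (a) Choose $y\in C$ with $\langle Fw,w-y\rangle>\varepsilon/8$, and put $q=(1-\varepsilon/100)y$. Then $B(q,h)\subset C$. For $y'\in C\cap B(w,h)$ and $q'\in B(q,h)$, Assumption 3.1 gives $\langle Fy',y'-q'\rangle\ge\varepsilon/8-5\varepsilon/100>0$.

(b) We may assume $\|b\|=1$. Let $B(q,a)$ witness the thickness of $p$, so that $a\le1$, and put $t=a\sigma/10$. Fix $y'\in C\cap B(y,\sigma/2)$ and $q'\in B(q,a)$, and put $q''=p+t(q'-p)$. Let

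$$m=p+\alpha(y'-p)+\beta(q''-p),\qquad \alpha,\beta\ge0,\quad\alpha+\beta\le1,$$

solve the VIP on $\operatorname{conv}\{p,y',q''\}$.

Lemma 2.2 gives $\langle Fp,m-p\rangle\le0$, so $\langle b,m-p\rangle\le0$. Hence $\alpha\sigma/2\le2t$, that is, $\alpha\le2a/5<1$. Therefore $\|m-p\|\le2\alpha+2t\le a$, and the thickness of $p$ yields $\langle Fm,q'-m\rangle<0$.

If $\alpha+\beta<1$, then $m+s(q'-m)$ lies in the triangle for small $s>0$, contradicting the choice of $m$. Thus $\alpha+\beta=1$, and $y'-m=\beta(y'-q'')$ with $\beta>0$. Lemma 2.2 now gives $\langle Fy',y'-q''\rangle\ge0$.

As $q'$ varies, $q''$ fills a ball of radius $ta$ in $C$ that does not depend on $y'$. Also $Fy'\ne0$, by the contact property and (3). The inequality is therefore strict on the concentric ball of radius $ta/2=a^2\sigma/20$, and this radius is at most $\sigma/2$.

(c) Put $a_1=h^2\sigma/20$. We claim that every $x$ with $\varphi(x)>\sigma$ is $a_1$-thick. If $\operatorname{dist}(x,C)>\sigma$, this holds vacuously with the ball $B(0,a_1)$. Otherwise $\langle Fw,x-w\rangle>\sigma$ for some $w\in W$, and (a) and (b) apply to the contact $(w,Fw)$.

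Since $a_1\ge r$, the claim gives $\varphi(y)\le\sigma$. If $\varphi(p)>\sigma$, the claim and (b) show that $y$ is $(a_1^2\sigma/20)$-thick. This is impossible, because $a_1^2\sigma/20=h^{190}/8000\ge r$. ∎

**Lemma 4.4.** *$\mathrm{Search}(F,K)$ uses $O(r^{-4})$ evaluations. If it fails at $y$, then $y$ is thin. If it succeeds, then $v$ is well defined and*

$$\langle v,y-X\rangle>0\quad\forall y\in K \tag{7}$$

*for every $X\in C$ such that $\langle Fy',y'-X\rangle\ge0$ at all $y'\in C$ within distance $r$ of $K$. In particular, success implies $K\cap S(F,C)=\emptyset$.*

*Proof.* For a probe at $y$, Lemma 2.3 gives

$$\frac1n\sum_i\langle u_i,y_i-q\rangle\le\frac{r^2}{100}-r\|\bar u\|+\langle\bar u,y-q\rangle\quad\forall q\in H. \tag{8}$$

Suppose that $y$ is $r$-thick with witness $B(q,r)$. Then no $Fy_i$ vanishes, and every summand on the left is at least $r$, whether or not $y_i\in C$. Since $\|y-q\|\le9$, we get $\|\bar u\|\ge r/10$. So the probe does not fail.

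For $q=X$, the left side of (8) is nonnegative. A probe that does not fail thus gives $\langle v(y),y-X\rangle\ge0.9r$. By Lemma 2.3 for the outer loop, the mean $\bar v$ of the directions satisfies $\langle\bar v,y-X\rangle\ge0.9r-0.16r>0$ for all $y\in K$. Every point of the nonempty set $S(F,C)$ is an eligible $X$, so $\bar v\neq0$ and all assertions follow. ∎

**Lemma 4.5.** *Let $0<\rho\le3$, $\|k-z\|>\rho$ and $B(z,\rho)\cap C\neq\emptyset$. Write $Q=Q(k,z,\rho)$.*

*(a) If $\mathrm{Reply}(F,k,z,\rho)$ fails, then $\varphi(w)\le\max\{\varphi(k),\sigma\}$.*

*(b) If it succeeds, there is an anchored contact $(x^*,z-x^*,k)$ with $\|z-x^*\|=\rho$ and $\|\hat x-x^*\|=O(\sqrt\sigma)$.*

*(c) If it succeeds and some thin point lies within distance $\sigma$ of $Q$, then $\varphi(x^*)\le\varphi(k)+O(\sqrt\sigma)$.*

*Proof.* Part (a) follows from Lemmas 4.4 and 4.3(c) and the convexity of $\varphi$.

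(b) Take $p=k+t(x^*-k)\in S(F,Q\cap C)$, with $x^*\in B(z,\rho)$ and $t\ge1$. By Lemma 4.4, $p\notin S(F,C)$. Let $u$ be given by Lemma 4.2(a). The pair $(x^*,t)$ minimizes $t\langle u,x-k\rangle$ over $B(z,\rho)\times[1,\infty)$. Hence

$$x^*=z-\rho u,\qquad\langle u,x^*-k\rangle\ge0,\qquad \langle u,p-x^*\rangle=(t-1)\langle u,x^*-k\rangle=0.$$

So $(x^*,z-x^*,k)$ is an anchored contact.

Let $Q^+=Q+B(0,2\sigma)$ and $X\in S(F,Q^+\cap C)$. Choose $p'=k+t'(x'-k)\in Q$ within $2\sigma$ of $X$, where $x'\in B(z,\rho)$ and $t'\ge1$. The ball $B'=B(z,\rho)+p'-x'$ lies in $Q\cap B(0,8)$.

By (7), $\langle v,y-X\rangle\ge0$ on $B'$. The same holds for $u$: Lemma 2.2 gives $\langle Fp,X-p\rangle\le0$, so $\langle u,X-p\rangle\le0$, while $\langle u,y-p\rangle\ge0$ on $Q$. Thus, for $e\in\{u,v\}$, we have $\langle e,z-x'\rangle\ge\rho-2\sigma$, and therefore $\|z-\rho e-x'\|^2\le4\rho\sigma$. Both $x^*$ and $\hat x$ are within $O(\sqrt\sigma)$ of $x'$.

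(c) If $X\in S(F,C)$, then $\varphi(X)=0$. Otherwise Lemma 4.2(a) gives a contact at $X$ that supports $Q^+$. Since $Q^+$ contains the ball of radius $\sigma$ about the thin point, Lemma 4.3(c) gives $\varphi(X)\le\sigma$. In both cases $\varphi(p')\le3\sigma$. Now use $x'\in[k,p']$ and $\|x^*-x'\|=O(\sqrt\sigma)$. ∎

We next describe the invariant of the algorithm. Let $F,\varphi$ refer to the active operator and $F',\varphi'$ to the other one. Put $\eta_j=10(j+1)\tau$. A state $(x,k,z,l)$ of level $j$ is *admissible* if:

- **(A1)** $\varphi(k)\le\eta_j$ and $\varphi'(l)\le\eta_j$;
- **(A2)** $(z,x-z,l)$ is within $\tau$ of an anchored contact of $F'$;
- **(A3)** for some $b$ with $\|z-x-b\|^2\le\zeta_j-\kappa$, the triple $(x,b,k)$ is within $2\tau$ of an anchored contact of $F$;
- **(A4)** $h^2/4\le\|z-x\|^2\le9-jh^{11}$.

For such a state $j\le9h^{-11}$, so $\zeta_j\le2h^6$ and $\eta_j=O(h^{19})$. All four components are within $O(h^{19})$ of $C$.

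Given a nonterminal admissible state $\xi=(x,k,z,l)$, call a pair $(x',k')$ *legal for $\xi$* if $(x',z-x',k')$ is an anchored contact of $F$ and

$$\varphi(k')\le\eta_j+5\tau,\qquad\|x'-x\|^2\le\zeta_j+\kappa/2,\qquad\|z-x'\|^2\le\|z-x\|^2-2h^{11}. \tag{9}$$

The legal pairs of the form $(x',x')$ make up a convex set.

**Lemma 4.6.** *Let $\xi$ be nonterminal and admissible of level $j$.*

*(a) If $(x',k')$ is legal for $\xi$, then every state within $\tau/2$ of $(z,l,x',k')$ is admissible of level $j+1$.*

*(b) The call defining $\xi^+$ satisfies the hypotheses of Lemma 4.5, and $\operatorname{dist}(k,B(z,\rho))\ge\kappa/32$.*

*(c) If the call succeeds, then $(x^*,k)$ is legal for $\xi$.*

*(d) If it fails, the pair $(x',x')$ in (5) is legal for every nonterminal admissible state of level $j$ within $\delta$ of $\xi$.*

*Consequently $\xi^+$ is admissible, and passing to $\xi^+$ lowers the squared distance between the first and third components by at least $h^{11}$.*

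*Proof.* (a) Conditions (A1) and (A2) are immediate. For (A3), take $b=x-z$ and use the old condition (A2). Before the perturbation, the squared error is $\|x'-z-b\|^2=\|x'-x\|^2$. After it, the squared error is at most $\zeta_j+\kappa=\zeta_{j+1}-\kappa$. Condition (A4) follows from (9) and $\|z-x'\|\ge h-2h^3$.

(b) We have $h/2\le\rho\le3$, so $B(z,\rho)$ meets $C$. Let $b$ be as in (A3), let $(x_0,b_0,k_0)$ be the nearby anchored contact, and put $e=z-x-b$. Every $y\in B(z,\rho)$ satisfies $2\langle z-x,y-x\rangle\ge\|y-x\|^2+\zeta_j$. Hence

$$2\langle b,y-x\rangle\ge\|y-x-e\|^2-\|e\|^2+\zeta_j\ge\kappa .$$

It follows that $\langle b_0,y-x_0\rangle\ge\kappa/4$ on the ball, whereas $\langle b_0,k-x_0\rangle\le\kappa/8$. Since $\|b_0\|\le4$, this proves (b). The same two bounds give

$$\langle b_0,y-x_0\rangle\ge\kappa/4\quad\forall y\in Q(k,z,\rho). \tag{10}$$

(c) Apply Lemma 4.2(b) to $(x_0,b_0,k_0)$ and $(x^*,z-x^*,k)$. Inequality (10) excludes the first alternative, so $\langle z-x^*,x-x^*\rangle\le O(\tau)$. By (6),

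$$\|x-x^*\|^2\le\|z-x\|^2-\rho^2+O(\tau)=\zeta_j+O(\tau).$$

The other inequalities in (9) follow from (A1) and $\|z-x^*\|=\rho$.

(d) The search has found a thin point of the shadow. If $x_0\ne k_0$, let $p$ be the contact point with $x_0\in[k_0,p]$. Then (10) and Lemma 4.3(c) give $\varphi(p)\le\sigma$. In either case $\varphi(x_0)\le\eta_j+2\tau$, so $\varphi(x)\le\eta_j+4\tau$. Lemma 4.5(a) and convexity now give

$$\varphi(x')\le\eta_j+4\tau,\qquad\|x'-x\|\le6h^4,\qquad\|z-x'\|^2\le\|z-x\|^2-h^{10}.$$

These imply (9), even after $x$ and $z$ are moved by $\delta$.

The last assertion follows from (a), (c) and (d), since $O(\sqrt\sigma)\le\tau/2$. ∎

**Lemma 4.7.** *Let $\xi,\bar\xi$ be nonterminal admissible states of level $j$ at distance at most $\delta$. Then every state on the path built in Step 3 is admissible of level $j+1$.*

*Proof.* By Lemma 4.6(a), it suffices to place each state of the path within $O(\sqrt\sigma)$ of some $(z,l,x',k')$ with $(x',k')$ legal for $\xi$. Bars denote the objects belonging to $\bar\xi$.

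*Case 1: both calls succeed.* Lemma 4.2(c) gives $\|x^*-\bar x^*\|=O(\sqrt\delta)$. The whole segment is within $O(\sqrt\sigma)$ of $(z,l,x^*,k)$.

*Case 2: both calls fail.* By Lemma 4.6(d), the pairs $(x',x')$ and $(\bar x',\bar x')$ are legal for $\xi$. So are their convex combinations.

*Case 3: the call for $\xi$ succeeds, and the other fails at $y=\bar k+t(\bar w-\bar k)$.* Lemma 4.6(b) gives $t=O(1/\kappa)$. Also $|\rho-\bar\rho|=O(\delta/h)$. Hence

$$\operatorname{dist}(y,Q(k,z,\rho))=O\big(\delta/(h\kappa)\big)\le\sigma .$$

Lemma 4.5(c) yields $\varphi(x^*)\le\eta_j+\tau$. For each $k'\in[k,x^*]$, the triple $(x^*,z-x^*,k')$ is still an anchored contact, so $(x^*,k')$ is legal. This covers the first segment of the path. The second is covered by the convex combinations of the legal pairs $(x^*,x^*)$ and $(\bar x',\bar x')$. ∎

**Lemma 4.8.**

*(a) Let $(x_0,b_0,k_0)$ be an anchored contact of a summand $F$, with $\|b_0\|\le4$ and $\varphi(k_0)\le h^{18}$. Let $u,y\in C$ with $\|u-x_0\|\le2h$. If $x_0=k_0$ or $\langle b_0,y-x_0\rangle\ge h^2/10$, then $\langle Fu,u-y\rangle\le\varepsilon/4$.*

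*(b) If $(x,k,z,l)$ is terminal and admissible, then $I(P_Cx)\ne\emptyset$.*

*Proof.* (a) Put $x_1=P_Cx_0$ and $w=x_1+h(y-x_1)$. Then $\|x_1-x_0\|\le h^{18}$. We claim that $\langle Fw,w-y\rangle\le\varepsilon/8$. This is clear if $w\notin W$.

If $w\in W$, then $\langle Fw,k_0-w\rangle\le h^{18}$. When $x_0\neq k_0$, the contact point $p$ satisfies $\langle b_0,w-p\rangle\ge h^3/10-4h^{18}>0$, so $\langle Fw,p-w\rangle<0$ by (3). In either case $\langle Fw,x_0-w\rangle\le h^{18}$. Thus $h\langle Fw,x_1-y\rangle\le2h^{18}$, which proves the claim.

Since $\|u-w\|\le5h\le\Delta$, we obtain $\langle Fu,u-y\rangle\le\varepsilon/8+2\varepsilon/100+5h\le\varepsilon/4$.

(b) Let $u=P_Cx$, and let $(x_0,b_0,k_0)$ and $(z_0,b_0',l_0)$ be the anchored contacts in (A3) and (A2). For every $y\in C$,

$$\langle b_0,y-x_0\rangle+\langle b_0',y-z_0\rangle=\|z-x\|^2+O(h^3)\ge h^2/5 .$$

By (a), $\min_i\langle F_iu,u-y\rangle\le\varepsilon/4$. So the convex set $\{(\langle F_1u,u-y\rangle,\langle F_2u,u-y\rangle):y\in C\}$ misses the quadrant $(\varepsilon/4,\infty)^2$. A separating line has a normal $(\lambda,1-\lambda)$ with $\lambda\in[0,1]$, and this $\lambda$ belongs to $I(u)$. ∎

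**Theorem 4.9.** *Under Assumption 3.1, Algorithm 3.4 outputs $u\in C$ with*

$$\langle F_1u+F_2u,\ y-u\rangle\ge-\varepsilon\quad\forall y\in C$$

*after $O\big((\varepsilon r_0\Delta)^{-888}\big)$ evaluations of $F_1$ and $F_2$. The implied constant is absolute. In particular, if $\|F_ix-F_iy\|\le L\|x-y\|^\nu$ with known $L\ge1$ and $\nu\in(0,1]$, then $(2L/(\varepsilon r_0))^{O(1/\nu)}$ evaluations suffice.*

*Proof.* By Lemma 4.4, both initial searches fail. Writing $\varphi_i$ for the function attached to $F_i$, Lemma 4.3(c) gives $\varphi_i(k_i)\le\sigma$. Lemma 4.5(a) preserves this bound at each restart of Step 1. Each restart lowers $\|k_1-k_2\|$ by at least $\sigma$, so there are $O(1/\sigma)$ restarts.

If $\|k_1-k_2\|\le h$, apply Lemma 4.8(a) to the anchored contacts $(k_i,0,k_i)$. It gives $0,1\in I(P_Ck_1)$, and hence $\frac12\in I(P_Ck_1)$. Any $u$ with $\frac12\in I(u)$ is an $\varepsilon$-solution. This also justifies a stop during the computation of a sign, and we now assume that no such stop occurs.

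By Lemma 4.5(b), each vertex of the first path is within $O(\sqrt\sigma)$ of a state for which both $(x,z-x,k)$ and $(z,x-z,l)$ are anchored contacts. By Lemma 4.2(c), consecutive vertices are $O(\sqrt\sigma)$ apart. The whole path is therefore admissible of level $0$, with $b=z-x$ in (A3). Its endpoints are terminal. Lemma 4.8(a) shows that their intervals contain $1$ and $0$ respectively, so their signs are opposite.

By Lemmas 4.6 and 4.8(b), every admissible state has a sign, which is found with $O(h^{-11})$ calls to Reply. The procedures are deterministic, so a nonterminal state has the same sign as its successor. With Lemma 4.7, this shows by induction that every path $\mathcal P$ is admissible and has endpoints of opposite signs. By (A4), Step 2 produces an output at some level $j\le9h^{-11}$.

At that moment, let $\xi=(x,k,z,l)$ be the terminal state, so that $u=P_Cx$. Either $\bar\xi$ is terminal, or $\bar\xi^+$ is, because $(h+2\delta)^2-h^{11}\le h^2$. The first component of this second terminal state projects to a point $u'$ with $\|u-u'\|\le2h$. Since the signs differ, there are $\lambda\in I(u)$ and $\lambda'\in I(u')$ on opposite sides of $\frac12$. Assumption 3.1 gives

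$$\operatorname{Gap}(u,\lambda'F_1u+(1-\lambda')F_2u)\le\varepsilon/4+2\varepsilon/100+2h\le\varepsilon/2 .$$

The gap is convex in the weight, so it is at most $\varepsilon/2$ at weight $\frac12$. Thus $u$ is an $\varepsilon$-solution.

Step 1 makes $O(\sigma^{-2})=O(h^{-124})$ calls to Reply in total. Steps 2 and 3 make $O(h^{-22}\log(1/h))$ calls. Each call costs $O(r^{-4})=O(h^{-764})$ evaluations, which gives the stated bound. In the Hölder case, take $\Delta=(\varepsilon/(100L))^{1/\nu}$. ∎

## 5. Lower bound for three operators

The notation of this section is independent of Sections 3 and 4. We first construct an exponentially long curve whose points are ordered by a skew form. The dyadic representation of an order used here is standard; compare [8].

**Lemma 5.1.** *Let $N=2^n-1$. There are $d=O(n^3)$, a skew-symmetric map $J$ on $\mathbb R^d$ with $\|J\|\le1$, and an $O(1)$-Lipschitz curve $(\gamma_t)_{0\le t\le N}$ of unit vectors such that*

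$$\langle J\gamma_s,\gamma_t\rangle\ge\frac{\min\{1,t-s\}}{16n}\qquad(s\le t).$$

*Proof.* Write $j\in\{0,\dots,N\}$ as a word of $n$ bits, and take orthonormal vectors $e_w$ indexed by shorter words. Let $a_j$ be $n^{-1/2}$ times the sum of the $e_w$ for which $w0$ is a prefix of $j$. Define $b_j$ in the same way with $w1$. Then $\|a_j\|^2+\|b_j\|^2=1$. For $j<k$ we have $\langle a_j,b_k\rangle=1/n$ and $\langle b_j,a_k\rangle=0$.

Apply Lemma 2.4 with error $1/(4n)$, keeping the same names for the images. Put $g_j=(a_j,b_j,1)$ and $J(a,b,c)=(-b,a,0)$. Then $\langle Jg_j,g_k\rangle\ge1/(2n)$ for $j<k$.

Interpolate linearly to obtain $g_t$, so that $1\le\|g_t\|\le2$. Let $s=j+\alpha\le t=k+\beta$, with $j\le k$ and $\alpha,\beta\in[0,1]$. Then $2n\langle Jg_s,g_t\rangle$ is at least

- $t-s$, if $k=j$;
- $1-\alpha(1-\beta)\ge(t-s)/2$, if $k=j+1$;
- $1$, if $k\ge j+2$.

Take $\gamma_t=g_t/\|g_t\|$. ∎

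**Theorem 5.2.** *For every large $n$ there is a family of triples $(F_1,F_2,F_3)$ on the unit ball of a Euclidean space of dimension $O(n^3)$ with the following properties.*

*(i) Each $F_i$ is pseudomonotone, $1$-Lipschitz and bounded by $1$. The map $F_3$ is linear, strongly monotone and the same throughout the family.*

*(ii) A randomized algorithm that, for every member, finds an $n^{-30}$-solution for $F_1+F_2+F_3$ with probability at least $2/3$ needs $2^{\Omega(n)}$ evaluations in the worst case.*

*Proof.* Put $\mu=n^{-2}$ and $M=J+\mu\,\mathrm{Id}$. We work on the ball of radius $3$ in $\mathbb R^d\times\mathbb R^d$ and rescale at the end.

*Step 1: a coordinate near the curve.* Extend the parameter range to $[-1-\mu^2,N]$ by setting $\gamma_t=\gamma_0$ for $t\le0$. Put

$$c_t=\min\{1,1+t\},\qquad p_t=c_t\gamma_t,\qquad\ell_s(x)=\langle M\gamma_s,x-p_s\rangle .$$

Direct calculation gives

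$$\ell_s(p_t)=c_t\Big[\langle J\gamma_s,\gamma_t\rangle-\frac\mu2\|\gamma_s-\gamma_t\|^2\Big]+\mu(c_t-c_s).$$

The bracket has absolute value at most $2$. By Lemma 5.1, its product with $\operatorname{sgn}(t-s)$ is at least $\min\{1,|t_+-s_+|\}/(32n)$, where $t_+=\max\{t,0\}$. We deduce that

$$\operatorname{sgn}(t-s)\,\ell_s(p_t)\ge\frac\mu4\min\{1,|t-s|\}. \tag{11}$$

Indeed, if $c_t\ge\frac12$, use $|t-s|=|t_+-s_+|+|c_t-c_s|$. If $c_t<\frac12$ and $s\le0$, then $\ell_s(p_t)=\mu(t-s)$. If $c_t<\frac12$ and $s>0$, then $\ell_s(p_t)\le2\mu^2-\mu/2$.

Let $\Gamma=\{p_t:-1\le t\le N-1\}$, which contains $0$, and let $U=\{x:\operatorname{dist}(x,\Gamma)<2\mu^4\}$. Suppose that $x$ is within $2\mu^4$ of $p_{t_0}\in\Gamma$. By (11), $s\mapsto\ell_s(x)$ changes sign between $t_0-\mu^2$ and $t_0+\mu^2$. Let $t=t(x)$ be a zero in this interval. Then $\|x-p_t\|=O(\mu^2)$ and

$$\ell_s(x)=\ell_s(p_t)+\langle M(\gamma_s-\gamma_t),x-p_t\rangle .$$

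Consequently, for all $s$,

$$\operatorname{sgn}(t(x)-s)\,\ell_s(x)\ge\frac\mu8\min\{1,|t(x)-s|\}. \tag{12}$$

So the zero is unique. Taking $s=t(x')$ in (12) shows that $t(\cdot)$ is locally $O(1/\mu)$-Lipschitz on $U$.

*Step 2: a monotone operator.* With $\Lambda=\mu^{-7}$, and integrating over the whole parameter range, define

$$Z(x)=\int e^{-\Lambda s}(-\ell_s(x))_+\,ds,\qquad G(x)=-\int e^{-\Lambda s}(-\ell_s(x))_+\,M\gamma_s\,ds .$$

The map $G$ is the gradient of the convex function $\frac12\int e^{-\Lambda s}(-\ell_s(x))_+^2\,ds$. It is monotone and Lipschitz on $\mathbb R^d$.

Let $x\in U$ and $t=t(x)$. By (12), $(-\ell_s(x))_+$ vanishes for $s\le t$. For $s>t$ it lies between $\frac\mu8\min\{1,s-t\}$ and $O(s-t)$. Since $N-t\ge\frac12$, we get

$$Z(x)=\Omega(\mu\Lambda^{-2}e^{-\Lambda t}),\qquad\|G(x)+Z(x)M\gamma_t\|=O(\Lambda^{-3}e^{-\Lambda t}).$$

Near $x$, both $Z$ and $G$ have Lipschitz constant $O(\Lambda^{-1}e^{-\Lambda t})$. Therefore $G/Z$ is bounded by $2$ and locally $O(\mu^{-8})$-Lipschitz on $U$, and

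$$G(x)/Z(x)=-M\gamma_{t(x)}+O(\mu^6). \tag{13}$$

*Step 3: the colouring.* Take a Sperner colouring of $T_K$ with $K=N-3$. Assign to the colours $0,1,2$ the vectors $(\frac12,\frac12)$, $(-1,\frac12)$ and $(\frac12,-1)$. Interpolate linearly on the cells to obtain $E:T_K\to\mathbb R^2$. For $t\in\mathbb R^2$ and $i=1,2$, put

$$D_i(t)=\max\{-1,\ E_i(P_{T_K}t)-(t_i-K)_+\}.$$

The map $D$ is $O(1)$-Lipschitz, and one value of it costs at most three colour queries. We have $D_i=\frac12$ when $t_i\le0$, and $D_i=-1$ when $t_i\ge N-1$.

If some $t_i>K$, then $P_{T_K}t$ lies on the third side of $T_K$, so $D_1+D_2\le-\frac12$. Otherwise $D(t)=E(P_{T_K}t)$. On a cell that misses a colour, $\|E\|>\frac13$. Hence $\|D(t)\|\le\frac13$ forces $P_{T_K}t$ to lie in a three-coloured cell.

*Step 4: the operators.* For $x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^d$, put

$$\Theta(x)=\prod_{i=1}^2\big(1-\mu^{-4}\operatorname{dist}(x_i,\Gamma)\big)_+ .$$

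Where $\Theta>0$, write $t_i=t(x_i)$ and $m_i=\Theta\cdot(c_{t_i}+D_i(t_1,t_2))$. The properties of $D$ give $m_i\ge0$. Choose $\eta>0$ so that $\eta G$ has norm and Lipschitz constant at most $\mu^6$ on $B(0,3)$. Let $\lambda_i=\eta+m_i/Z(x_i)$ where $\Theta>0$, and $\lambda_i=\eta$ elsewhere. Define

$$F_1x=(\lambda_1G(x_1),0),\qquad F_2x=(0,\lambda_2G(x_2)),\qquad F_3x=(Mx_1,Mx_2).$$

The first two operators are positive multiples of monotone operators, and so are pseudomonotone. The third is strongly monotone. The support of $\Theta$ lies in the open set $U\times U$, so Steps 1–3 show that all three operators are $O(\mu^{-8})$-Lipschitz and $O(1)$ in norm.

*Step 5: approximate solutions.* Let $x$ be a $\mu^6$-solution for $F=F_1+F_2+F_3$. If $\|x\|>2$, then $\Theta(x)=0$ and $\langle Fx,x\rangle\ge4\mu-O(\mu^6)$, which is impossible. Hence $\|x\|\le2$, and so $\|Fx\|\le\mu^6$.

If $\Theta(x)=0$, then $\|x\|\ge\mu^4$ because $0\in\Gamma$. This gives $\|Fx\|\ge\mu^5-O(\mu^6)$, again impossible. Thus $\Theta(x)>0$, and (13) yields

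$$M(x_i-p_{t_i})-(m_i-c_{t_i})M\gamma_{t_i}=O(\mu^6).$$

Take the inner product with $x_i-p_{t_i}$, which is orthogonal to $M\gamma_{t_i}$. This gives $\|x_i-p_{t_i}\|=O(\mu^5)$. Since $\|M^{-1}\|\le1/\mu$, we also get $|m_i-c_{t_i}|=O(\mu^5)$.

Now $t_i\ge N-1$ would give $m_i=0$ and $c_{t_i}=1$, so $t_i<N-1$. Also $m_i\ge0$ gives $t_i\ge-1-O(\mu^5)$. Therefore $\operatorname{dist}(x_i,\Gamma)=O(\mu^5)$ and $\Theta(x)=1-O(\mu)$. It follows that $\|D(t_1,t_2)\|=O(\mu)$. By Step 3, $x$ determines a three-coloured cell.

Finally, replace $F_ix$ by $F_i(3x)/L$, with $L=O(\mu^{-8})$ chosen so that (i) holds on the unit ball. An $n^{-30}$-solution of the rescaled problem gives a point of gap at most $3L\mu^{15}\le\mu^6$ for the original one. Only $D$ depends on the colouring, so each evaluation costs at most three colour queries. Lemma 2.5 now gives (ii). ∎

## 6. Final remark

For Lipschitz pseudomonotone operators on a ball, two is the largest number of summands for which a dimension-free polynomial number of evaluations suffices to find an approximate solution. The result for two summands extends to Hölder continuous operators and, with a bound depending on the modulus of continuity, to uniformly continuous ones.

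The exponent in Theorem 4.9 has not been optimized and is far too large for computation, so we report no numerical experiments. We leave open the optimal exponent, and whether two summands in $\mathbb R^d$ can be handled with a number of evaluations polynomial in $d$ and $\log(1/\varepsilon)$.

## References

1. B. Adsul, J. Garg, R. Mehta, M. Sohoni and B. von Stengel, Fast algorithms for rank-1 bimatrix games, *Oper. Res.* **69** (2021), 613–631.
2. A. Alacaoglu, D. Kim and S.J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071.
3. I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
4. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle, *Adv. Neural Inf. Process. Syst.* **33** (2020).
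5. F. Chorobura, I. Necoara and J.-C. Pesquet, An adaptive forward-backward-forward splitting algorithm for solving pseudo-monotone inclusions, arXiv:2503.01070.
6. R.W. Cottle and J.C. Yao, Pseudo-monotone complementarity problems in Hilbert space, *J. Optim. Theory Appl.* **75** (1992), 281–295.
7. C.D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.* **60** (2015), 277–310.
8. J. Forster, N. Schmitt, H.U. Simon and T. Suttorp, Estimating the optimal margins of embeddings in Euclidean half spaces, *Mach. Learn.* **51** (2003), 263–281.
9. K. Friedl, G. Ivanyos, M. Santha and Y.F. Verhoeven, On the black-box complexity of Sperner's lemma, *Theory Comput. Syst.* **45** (2009), 629–646.
10. M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* **5** (1989), 379–416.
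11. W.B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* **26** (1984), 189–206.
12. G.M. Korpelevich, An extragradient method for finding saddle points and other problems, *Ekonom. Mat. Metody* **12** (1976), 747–756.
13. H. Liu and J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.* **77** (2020), 491–508.
14. O.T. Mewomo, R.N. Nwokoye and C.C. Okeke, Two-step inertial Tseng's extragradient method for solving quasimonotone variational inequalities, *Quaest. Math.* **47** (2024), 1505–1543.
15. J.-W. Peng, J.-J. Luo and A. Adamu, A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces, arXiv:2601.10370.
16. J.D. Skufca, J.A. Yorke and B. Eckhardt, Edge of chaos in a parallel shear flow, *Phys. Rev. Lett.* **96** (2006), 174101.
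17. A. Soleymani, G. Farina and P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.
18. N.N. Tam, J.C. Yao and N.D. Yen, Solution methods for pseudomonotone variational inequalities, *J. Optim. Theory Appl.* **138** (2008), 253–273.
19. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* **38** (2000), 431–446.
20. M.L. Ye and Y.R. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.* **60** (2015), 141–150.
21. M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, *Proc. 20th Int. Conf. Mach. Learn.* (2003), 928–936.
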